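# How much of the Lipschitz bound of a monotone equilibrium model survives unrolling?

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibrium of a monotone deep equilibrium model (monDEQ) is $\|U\|_2/m$-Lipschitz in its input, where $U$ is the input matrix and $m$ is the strong monotonicity parameter. The network that is actually evaluated, however, consists of finitely many solver steps. We determine how far the bound extends to these unrolled networks, for ReLU activations, zero initialization and a fixed number of steps. Let $\alpha$ be the step size, and let $L>m$ bound the norm of the model's linear operator. For Peaceman–Rachford and Douglas–Rachford, the worst-case factor lost over all depths is exactly

$$\tfrac12\Big(\sqrt{1+2\alpha m+\alpha^2L^2}+\sqrt{1-2\alpha m+\alpha^2L^2}\Big).$$

This factor exceeds one, and the loss persists as the solver converges. For forward-backward, we find the exact factor in the limit $L/m\to\infty$. It has a threshold at the standard step $\alpha=m/L^2$. For extragradient with $\alpha=1/(2L)$ and $L\ge20m$, the factor grows exponentially with depth, on networks whose width grows linearly with depth. Finally, we show that a damped version of Tseng's method keeps the original bound at every step and reaches relative error $\varepsilon$ in $O((L/m)\log(1/\varepsilon))$ steps.

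## 1 Introduction

A Lipschitz bound certifies a model only if it applies to the function that is computed. For implicit models this needs care, because the model is defined by an equation and evaluated by an iteration that is stopped early.

Pabbaraju, Winston & Kolter (2021) proved that the equilibrium of a monDEQ is $\|U\|_2/m$-Lipschitz, whatever its recurrent weights. A one-neuron model attains this bound, so the constant cannot be lowered. What can be improved is its scope. Their experiments unroll the forward-backward and Peaceman–Rachford solvers into feedforward networks. Products of layer norms give bounds between $10^5$ and $10^{13}$ for these networks, against a Lipschitz constant of about $10$ for the equilibrium. Their Section 5.1 reasons that the unrolled networks share the equilibrium's constant, since they agree with it up to a tolerance. But closeness of values does not imply closeness of slopes.

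In this paper we compute the worst-case Lipschitz constants of the unrolled networks. For both solvers, the constant is bounded independently of depth, and it is strictly larger than $\|U\|_2/m$ at every step size in the usual convergence range. Write $\kappa=L/m$. For large $\kappa$, Peaceman–Rachford loses a factor of about $\sqrt2$ at $\alpha=1/L$ and about $\kappa$ at $\alpha=1/m$. When $\alpha m<1$, one fixed four-neuron network comes arbitrarily close to the worst case at all large depths. Its iterates converge geometrically, while their Lipschitz constants stay above that of the limit.

The lower bounds rest on one construction. Adding weakly coupled neurons forces the solver through any prescribed finite sequence of activation patterns. This turns the question into one about switched linear systems, and it also yields exponential growth for extragradient. We then show that fast convergence does not require any loss: a solver that differs from extragradient only in its correction step keeps the bound exactly.

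## 2 Background and Related Work

**Monotone DEQs** Let $\sigma$ be the ReLU. Vector norms are Euclidean and matrix norms are spectral. A monDEQ (Winston & Kolter, 2020) outputs the unique solution $z^*(x)$ of $z=\sigma(Wz+Ux+b)$. Put $M=I-W$ and $c=Ux+b$. Throughout, $0<m<L$. We call $M$, and the network, *admissible* if

$$\langle v,Mv\rangle\ge m\ \text{ for all unit } v,\qquad \|M\|\le L. \tag{1}$$

**Splitting methods** All iterations start at zero, and $z_k(x)$ denotes the output after $k$ steps. Forward-backward (FB), with $0<\alpha<2m/L^2$, is

$$z_{j+1}=\sigma\big(z_j-\alpha(Mz_j-c)\big).$$

Relaxed Peaceman–Rachford (PR), with $\alpha>0$, $0<\lambda\le1$ and $V=(I+\alpha M)^{-1}$, is

$$z_j=\sigma(u_j),\qquad w_j=V(2z_j-u_j+\alpha c),\qquad u_{j+1}=u_j+2\lambda(w_j-z_j).$$

Here $\lambda=1$ is the solver used for monDEQs, and $\lambda=1/2$ is Douglas–Rachford (Lions & Mercier, 1979). Extragradient (EG; Korpelevich, 1976), with $0<\alpha<1/L$, is

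$$y_j=\sigma\big(z_j-\alpha(Mz_j-c)\big),\qquad z_{j+1}=\sigma\big(z_j-\alpha(My_j-c)\big).$$

All three converge geometrically, at rates that are uniform over admissible networks. We use two standard estimates (see Giselsson, 2017, for the second):

$$\|I-\alpha M\|^2\le1-2\alpha m+\alpha^2L^2,\qquad \|2V-I\|^2\le q^2:=\frac{1-2\alpha m+\alpha^2L^2}{1+2\alpha m+\alpha^2L^2}. \tag{2}$$

Both follow by expanding $\|(I\pm\alpha M)v\|^2$.

**Lipschitz bounds for implicit and unrolled models** Revay et al. (2020) and Chen et al. (2021) give semidefinite certificates for equilibria, and Li et al. (2026) bound the displacement of a monDEQ equilibrium under weight quantization. For FB iterates, the proof of Theorem 1 in Pabbaraju et al. (2021) gives the bound

$$\frac{\alpha\|U\|}{1-\sqrt{1-2\alpha m+\alpha^2L^2}}. \tag{3}$$

In recent universality theorems, Goujon (2026) and Murari et al. (2026) approximate proximal maps by iterations that remain 1-Lipschitz. The latter use Cesàro averages of a reflected iteration, with error $O(k^{-1/2})$. The solver in Section 4 keeps its bound while converging geometrically.

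**Sensitivity of iterative algorithms** The closest work is Bolte, Pauwels & Vaiter (2022). They describe the limit of automatic differentiation through nonsmooth contractions, including splitting methods, as the attractor of a set-valued affine recursion. They show that this attractor can be larger than the set given by implicit differentiation, and that derivatives of the heavy-ball method can diverge. Attia & Koren (2021) prove exponential instability for Nesterov's method. Thus the switched linear viewpoint is known, as is the possibility that values converge while derivatives do not. We show that for monDEQs the switched system gives the true worst case, and we compute the resulting constants.

## 3 Lipschitz constants of unrolled monDEQs

Fix a solver and its parameters. The factor lost after $k$ steps is

$$\Gamma_k=\sup\frac{\operatorname{Lip}(z_k)}{\|U\|/m},$$

where the supremum is over admissible monDEQs of all dimensions with $U\ne0$. The equilibrium bound extends to depth $k$ exactly when $\Gamma_k\le1$.

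A run makes $N$ calls to $\sigma$. We have $N=2k$ for EG, and $N=k$ for FB and PR, where we do not count $\sigma(u_0)=0$. Let $D=(D_1,\dots,D_N)$ be a sequence of diagonal $0/1$ matrices, which we call *masks*. Replacing the $i$th call by multiplication by $D_i$ turns the run into a linear map $c\mapsto\Phi(M,D)c$. A given network need not produce a given mask sequence on any input. The following proposition, proved in Appendix A, shows that this does not matter in the worst case.

**Proposition 1.** *For FB, PR and EG with the parameters of Section 2,*

$$\Gamma_k=m\sup\{\|\Phi(M,D)\|:\ M\text{ admissible},\ D\text{ a mask sequence}\}.$$

*Moreover, suppose $M_0\in\mathbb R^{n\times n}$ satisfies (1) strictly. For every $D$ and $R>0$, there is an admissible monDEQ of width $n+N$, with $\|U\|=1$, such that the first $n$ coordinates of $z_k(x)$ equal $\Phi(M_0,D)x$ plus a constant for all $\|x\|\le R$.*

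Replacing $(M,c,\alpha)$ by $(M/m,c/m,\alpha m)$ leaves all iterates unchanged. **In all proofs we therefore take $m=1$ and $L=\kappa$.** Several examples use the admissible matrix

$$M_*=\begin{pmatrix}1&-\omega\\ \omega&1\end{pmatrix},\qquad \omega=\sqrt{\kappa^2-1}.$$

### 3.1 Peaceman–Rachford and Douglas–Rachford iterations

**Theorem 1** (Sharp constant for PR). *Let $\alpha>0$, $0<\lambda\le1$, $q_\lambda=1-\lambda+\lambda q<1$, and*

$$P=\tfrac12\Big(\sqrt{1+2\alpha m+\alpha^2L^2}+\sqrt{1-2\alpha m+\alpha^2L^2}\Big).$$

*Then $P>1$, and for every $k\ge1$,*

$$(1-q_\lambda^k)\,P\ \le\ \Gamma_k\ \le\ \min\big\{P,\sqrt{\lambda\alpha mk}\big\}.$$

*Proof.* The matrix

$$H=\begin{pmatrix}1&0\\ \alpha\omega&\alpha\end{pmatrix}$$

has squared Frobenius norm $1+\alpha^2\kappa^2$ and determinant $\alpha$. Its singular values therefore satisfy $(s_1\pm s_2)^2=1\pm2\alpha+\alpha^2\kappa^2$, so $\|H\|=P$. Its first column shows that $P>1$.

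*Upper bound.* Consider runs on two inputs $x,y$. In this part, $u,w,c$ denote differences between the runs, and $u'$ denotes the next value of $u$. Thus $c=U(x-y)$. If $c=0$, the runs agree. Otherwise, divide all differences by $\|c\|$, so that $\|c\|=1$.

Let $a$ be the difference of the vectors $2z_j-u_j=|u_j|$, so that $\|a\|\le\|u\|$. With $g=Mw-c$, one step reads

$$a=w+\alpha g,\qquad \hat u:=w-\alpha g,\qquad u'=(1-\lambda)u+\lambda\hat u.$$

In particular,

$$\|\hat u\|^2=\|a\|^2-4\alpha\langle w,g\rangle. \tag{4}$$

Since $\langle w,g\rangle\ge\|w\|^2-\|w\|\ge-1/4$, convexity gives $\|u'\|^2\le\|u\|^2+\lambda\alpha$. Hence $\|u_k\|\le\sqrt{\lambda\alpha k}$.

Next we claim that $\|\hat u\|\le\max\{\|u\|,P\}$. If $\langle w,g\rangle\ge0$, this follows from (4). Otherwise $w$ lies in the compact ellipsoid

$$\{w:\langle w,Mw-c\rangle\le0\}.$$

The convex function $w\mapsto\|w-\alpha(Mw-c)\|$ attains its maximum over this ellipsoid on the boundary. So it suffices to bound this function by $P$ when $\langle w,g\rangle=0$.

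At $w=0$ its value is $\alpha\le\|H\|$. For $w\ne0$, put

$$e=w/\|w\|,\qquad c_1=\langle c,e\rangle,\qquad c_2=\|c-c_1e\|.$$

Orthogonality of $w$ and $g$ gives $c_1=\langle e,Me\rangle\|w\|\ge\|w\|$. By (1), the component of $Me$ orthogonal to $e$ has norm at most $\omega$. Since $g$ is itself orthogonal to $e$, we get $\|g\|\le\omega c_1+c_2$. Therefore

$$\|w-\alpha g\|^2=\|w\|^2+\alpha^2\|g\|^2\le c_1^2+\alpha^2(\omega c_1+c_2)^2\le\|H\|^2,$$

because $c_1^2+c_2^2=1$. This proves the claim, and induction gives $\|u_k\|\le P$. Both bounds pass to $z_k$, since $\sigma$ is 1-Lipschitz.

*Lower bound.* Take $M=M_*$ and keep the second neuron off until the last call:

$$D_1=\dots=D_{k-1}=\operatorname{diag}(1,0),\qquad D_k=I. \tag{5}$$

With $S=\operatorname{diag}(1,-1)$, the masked iteration is

$$u_{j+1}=Au_j+2\lambda\alpha Vc,\qquad A=(1-\lambda)I+\lambda(2V-I)S, \tag{6}$$

and its output is $u_k$. By (2), $\|A\|\le q_\lambda$.

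For $c=(c_1,c_2)$, let $w=(c_1,0)$ and $g=M_*w-c=(0,\omega c_1-c_2)$. The vector $\bar u=w-\alpha g$ satisfies $S\bar u=w+\alpha g$, so it is the fixed point of (6). Explicitly, $\bar u=SHSc$, which has norm $P$ for a suitable unit $c$. Since $u_k=(I-A^k)\bar u$, we obtain $\|\Phi(M_*,D)\|\ge(1-q_\lambda^k)P$. Proposition 1 finishes the proof. □

The example shows where the loss comes from. The state $u$ is sensitive to the input in coordinates that the ReLU hides, and a neuron that turns on late exposes this sensitivity. The network supplied by Proposition 1 depends on $k$, but for $\alpha m<1$ one small network suffices. Appendix B gives the construction.

**Proposition 2.** *Suppose $\alpha m<1$. For every $\eta>0$, there is an admissible monDEQ with four neurons, $U=I$ and $b=0$, whose PR iterates satisfy*

$$\operatorname{Lip}(z_k)\ge(1-q_\lambda^k)(P-\eta)/m\qquad\text{for all }k\ge2.$$

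A notable feature of the equilibrium bound is that it does not involve $W$. For PR, such a bound must grow with depth.

**Corollary 1.** *Fix $\alpha,\lambda,m$. For all sufficiently large $k$,*

$$0.9\sqrt{\lambda\alpha mk}\le\sup_{L>m}\Gamma_k\le\sqrt{\lambda\alpha mk}.$$

*Proof.* Apply Theorem 1 with $\kappa^2=8\lambda k/(5\alpha)$. As $k\to\infty$, we have $1-q\sim2/(\alpha\kappa^2)$, so $q_\lambda^k\to e^{-5/4}$. Also $P\sim\alpha\kappa=\sqrt{8\lambda\alpha k/5}$. Finally, $(1-e^{-5/4})\sqrt{8/5}>0.902$. □

### 3.2 Forward-backward iterations

Write the step size as $\alpha=2\theta m/L^2$, with $0<\theta<1$. The choice $\theta=1/2$ minimizes the first bound in (2). As $\kappa\to\infty$, the bound (3) allows a factor $1/(1-\theta)$. The true factor is smaller.

**Theorem 2** (Threshold for FB). *Let*

$$G(\theta)=\begin{cases}1,&0<\theta\le1/2,\\[2pt] \dfrac1{2\sqrt{\theta(1-\theta)}},&1/2\le\theta<1.\end{cases}$$

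*For FB, $\Gamma_k$ is nondecreasing in $k$, and its limit $\Gamma_\infty$ satisfies*

$$\sqrt{1+\alpha^2(L^2-m^2)}\ \le\ \Gamma_\infty\ \le\ G(\theta)+\frac{4\theta}{\kappa}.$$

*For each fixed $\theta$, we have $\Gamma_\infty\to G(\theta)$ as $\kappa\to\infty$.*

The proof is in Appendix C. Above the threshold, the extremal example repeatedly transfers sensitivity from an input neuron to a pair of rapidly oscillating neurons, which the solver damps only weakly.

The improvement over (3) depends on weight tying. Suppose that the layers alternate between $M_*$ and $M_*^T$ and that all neurons are active. Two steps then map $z$ to

$$\big(1-2\alpha(1-\theta)\big)z+\alpha(2I-\alpha M_*^T)c.$$

The fixed point of this map tends to $c/(1-\theta)$ as $\kappa\to\infty$. So (3) is asymptotically sharp for untied layers.

### 3.3 Extragradient iterations

Extragradient converges at rate $1-\Omega(1/\kappa)$ when $\alpha=1/(2L)$ and needs no matrix inverse, which makes it a natural alternative to PR. However, it admits no depth-independent bound.

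**Theorem 3** (Exponential growth for EG). *If $\alpha=1/(2L)$ and $\kappa\ge20$, then for all $k\ge1$,*

$$\Gamma_k\ge\frac{2^{\lfloor(k-1)/16\rfloor}}{4\kappa}.$$

*This remains true if the supremum is restricted to networks of width $2k+2$.*

The proof, in Appendix D, gives different masks to the two ReLU calls within a step.

## 4 A fast solver that keeps the bound

Tseng's (2000) forward-backward-forward method replaces the second ReLU call of EG by a linear correction. We damp this correction slightly:

$$y_j=\sigma\big(z_j-\alpha(Mz_j-c)\big),\qquad z_{j+1}=y_j-\frac{\alpha}{1+\alpha m}M(y_j-z_j). \tag{7}$$

The calculation below adapts the usual one for Tseng's method and the hybrid method of Solodov & Svaiter (1999). Because $M$ is linear, it applies to two arbitrary runs, and not only to a run and its limit.

**Theorem 4** (No loss at any depth). *For $0<\alpha\le1/L$ and $z_0=0$, the iterates (7) of every admissible monDEQ satisfy*

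$$\operatorname{Lip}(z_k)\le\frac{\|U\|}{m}\sqrt{1-(1+\alpha m)^{-k}},\qquad \|z_k-z^*\|\le(1+\alpha m)^{-k/2}\|z^*\|.$$

*Proof.* Let $z,y,z',c$ be differences between corresponding quantities in two runs, and put $p=y-\alpha M(y-z)$. Firm nonexpansiveness of the ReLU gives

$$\langle y,\ z-\alpha(Mz-c)-y\rangle\ge0.$$

Consequently

$$\langle y,z-p\rangle\ge\alpha\langle y,My-c\rangle\ge\alpha\big(\|y\|^2-\langle y,c\rangle\big).$$

Also $\|p-y\|\le\|z-y\|$, since $\alpha\|M\|\le1$. Thus

$$\|p\|^2-\|z\|^2=\|p-y\|^2-\|z-y\|^2-2\langle y,z-p\rangle\le-2\alpha\|y\|^2+2\alpha\langle y,c\rangle.$$

Now $z'=(p+\alpha y)/(1+\alpha)$, so convexity gives

$$(1+\alpha)\|z'\|^2\le\|p\|^2+\alpha\|y\|^2\le\|z\|^2+\alpha\|c\|^2.$$

Iterating from $z=0$ proves the Lipschitz bound. For convergence, take the second run to be the constant run at $z^*$ on the same input, so that $c=0$. □

At $\alpha=1/L$, relative error $\varepsilon$ is reached after $\lceil2(\kappa+1)\ln(1/\varepsilon)\rceil$ steps. No convergent solver can have $\sup_k\Gamma_k<1$, because Lipschitz bounds pass to pointwise limits and $M=mI$ attains the equilibrium bound.

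## 5 Consequences

### 5.1 Choice of solver

The table evaluates the theorems at common step sizes, for $\kappa\ge20$.

| Solver | Step $\alpha$ | Guaranteed rate per step | $\sup_k\Gamma_k$ |
|---|---|---|---|
| FB | $m/L^2$ | $1-\Theta(\kappa^{-2})$ | in $(1,\,1+2/\kappa]$ |
| PR, Douglas–Rachford | $1/L$ | $1-\Theta(\kappa^{-1})$ | $\sqrt{1+\sqrt{1-\kappa^{-2}}}$ |
| PR, Douglas–Rachford | $1/m$ | $1-\Theta(\kappa^{-2})$ | $\frac12\big(\sqrt{\kappa^2+3}+\sqrt{\kappa^2-1}\big)$ |
| EG | $1/(2L)$ | $1-\Theta(\kappa^{-1})$ | $\infty$ |
| Iteration (7) | $1/L$ | $1-\Theta(\kappa^{-1})$ | $1$ |

### 5.2 Certified robustness

Pabbaraju et al. (2021) certify a radius equal to the margin divided by twice the Lipschitz bound. If $\Gamma_k>\sqrt2$, combining the equilibrium's bound with the unrolled network's margin can give a false certificate.

Indeed, Proposition 1 then gives a network with $\|U\|=1$ and a unit vector $e$ such that $s(x)=1+\langle e,z_k(x)-z_k(0)\rangle$ is affine on $\|x\|\le m$, with slope greater than $\sqrt2/m$. The logits $\pm s/\sqrt2$ have an output matrix of norm one and margin $\sqrt2$ at the origin. The rule certifies radius $m/\sqrt2$, but $s$ changes sign at a smaller distance.

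This example may need large biases, which allow a small relative error to be large in absolute terms. If $\|z_k-z^*\|\le\varepsilon$ at both $x$ and $y$, then

$$\|z_k(x)-z_k(y)\|\le\frac{\|U\|}{m}\|x-y\|+2\varepsilon.$$

A sound certificate can therefore either include an absolute error bound valid on the whole ball, or use Theorem 1, 2 or 4.

## 6 Conclusion

We determined the worst-case cost of carrying the monDEQ Lipschitz bound over to the two standard solvers: exactly for Peaceman–Rachford, and in the limit of large condition number for forward-backward. Extragradient can lose an exponential factor, while a damped Tseng iteration loses nothing. These are worst-case results for a fixed number of steps, and we make no claim about the loss in trained models. The exact forward-backward constant at finite $\kappa$ remains open, as does the question of whether networks of bounded width suffice for the lower bounds in Theorems 2 and 3.

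## A Proof of Proposition 1

The map $z_k$ is continuous and piecewise affine, and each piece has linear part $\Phi(M,D)U$ for some $D$. This proves that $\Gamma_k$ is at most the stated supremum.

For the reverse inequality, note that any admissible $M$ is the limit, as $s\downarrow0$, of the matrices $(1-s)M+s\frac{1+\kappa}2I$, which satisfy (1) strictly. Since $\Phi$ is continuous in $M$, it suffices to prove the second assertion.

**Clock neurons.** Run the solver on a single neuron with $M=c=\mu\in(1,\kappa)$. Its equilibrium is $1$. Let $\xi_i(\mu)$ be the value on which $M$ acts when the argument of the $i$th ReLU call is formed. These values are $z_0,z_1,\dots$ for FB, $w_0,w_1,\dots$ for PR, and $z_0,y_0,z_1,y_1,\dots$ for EG. Put $\phi_i=1-\xi_i$. Induction shows that all ReLU arguments are nonnegative and gives the following formulas.

- For FB, $\phi_i=(1-\alpha\mu)^{i-1}$, where $|1-\alpha\mu|<1$.
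- For PR, $u_j=1-\rho^j$ and $\phi_i=\rho^{i-1}/(1+\alpha\mu)$, where $\rho=\rho(\mu)=1-\frac{2\lambda\alpha\mu}{1+\alpha\mu}\in(-1,1)$.
- For EG, $\phi_{2j+1}=(1-\alpha\mu+\alpha^2\mu^2)^j$ and $\phi_{2j+2}=(1-\alpha\mu)\phi_{2j+1}$.

In each case $\phi_1,\dots,\phi_N$ are linearly independent on $(1,\kappa)$. For FB and EG they are polynomials of distinct degrees. For PR they are distinct powers of a strictly monotone function, times a common positive factor. We can therefore choose $\mu_1,\dots,\mu_N\in(1,\kappa)$ such that the vectors $f_i=(\phi_i(\mu_l))_{l\le N}$ form a basis of $\mathbb R^N$.

**Coupling.** Let $\Lambda=\operatorname{diag}(\mu_l)$. For $C\in\mathbb R^{n\times N}$ and $\epsilon,t>0$, define

$$M=\begin{pmatrix}M_0&\epsilon C\\0&\Lambda\end{pmatrix},\qquad U=\begin{pmatrix}I\\0\end{pmatrix},\qquad b=\begin{pmatrix}tC\mathbf 1\\(t/\epsilon)\Lambda\mathbf 1\end{pmatrix}. \tag{8}$$

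For fixed $C$, this network is admissible when $\epsilon$ is small. Its last $N$ neurons follow the scalar runs above, scaled by $t/\epsilon$. Hence its first $n$ neurons follow the solver for $M_0$, except that the input used to form the $i$th ReLU argument is

$$x+tC\mathbf 1-tC(\mathbf 1-f_i)=x+tCf_i.$$

For PR, this follows from the first block row of $(I+\alpha M)w_j=2z_j-u_j+\alpha c$.

**Forcing the masks.** Since the $f_i$ form a basis, we can prescribe the vectors $d_i=Cf_i$ freely. Set $x=0$ and $t=1$. On the first $n$ coordinates, the $i$th ReLU argument equals $Bd_i$ plus a function of $d_1,\dots,d_{i-1}$. Here $B=\alpha I$ for FB and EG, and $B=2\lambda\alpha(I+\alpha M_0)^{-1}$ for PR. As $B$ is invertible, we can choose the $d_i$ in order so that this argument is $(2D_i-I)\mathbf 1$.

All these signs are strict, so they persist on some ball $\|x\|\le r$. By positive homogeneity in $(x,t)$, they persist on $\|x\|\le tr$ for general $t$. Taking $t=R/r$ completes the proof. □

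## B Proof of Proposition 2

The fixed point of (6) depends continuously on $M$. Choose $M_0$ close to $M_*$ and satisfying (1) strictly, so that this fixed point has norm at least $P-\eta$ for some unit $c$. For the masks (5), the proof of Theorem 1 then gives

$$\|\Phi(M_0,D)\|\ge(1-q_\lambda^k)(P-\eta)\qquad\text{for every }k.$$

Choose $1<\mu_1<\mu_2<\min\{\kappa,1/\alpha\}$. The numbers $\rho_l=\rho(\mu_l)$ of Appendix A satisfy $1>\rho_1>\rho_2>0$. Take $M$ as in (8) with these two clock neurons, but let $U=I$ and $b=0$.

Consider recursion (6) for this network, with $S=\operatorname{diag}(1,-1,1,1)$. Its matrix $A$ is block upper triangular. The lower-right block is $\operatorname{diag}(\rho_1,\rho_2)$, and the upper-right block is

$$-2\lambda\alpha\epsilon\,(I+\alpha M_0)^{-1}C(I+\alpha\Lambda)^{-1}.$$

This is $\epsilon$ times a matrix that we can prescribe freely. So we can choose $C$, independently of $\epsilon$, such that

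$$v_1=(\epsilon,\epsilon,1,0),\qquad v_2=(\epsilon,-\epsilon,0,1)$$

are eigenvectors of $A$ with eigenvalues $\rho_1,\rho_2$. Take $\epsilon$ small enough for admissibility. The network is now fixed.

For $t>0$, choose the input $x$ for which (6) has fixed point $v_1+tv_2$. This is possible because $V$ is invertible. The recursion then gives

$$u_j=(1-\rho_1^j)v_1+t(1-\rho_2^j)v_2.$$

For $j\ge1$, coordinates 1, 3 and 4 are positive. Coordinate 2 has the sign of $r_j-t$, where

$$r_j=\frac{1-\rho_1^j}{1-\rho_2^j}=\frac{1-\rho_1}{1-\rho_2}\cdot\frac{\sum_{i<j}\rho_1^i}{\sum_{i<j}\rho_2^i}.$$

The sequence $r_j$ is strictly increasing, because the ratio $(\rho_1/\rho_2)^i$ of the summands is.

Given $k\ge2$, take $t\in(r_{k-1},r_k)$. Then $u_1,\dots,u_{k-1}$ have the signs of $S$, so the actual PR run agrees with (6) through step $k$. Also, $u_k$ is positive. All signs are strict, so $z_k$ is differentiable at $x$, and the upper-left block of its Jacobian is $\Phi(M_0,D)$. □

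## C Proof of Theorem 2

Here $\alpha=2\theta/\kappa^2$. Prepending a zero mask does not change $\Phi$, so $\Gamma_k$ is nondecreasing by Proposition 1.

### C.1 Upper bound

Let $z,z',c$ be differences between two runs, normalized so that $\|c\|=1$. Put

$$g=Mz-c,\qquad y=z-\alpha g,\qquad n=y-z'.$$

Firm nonexpansiveness gives $\|z'\|^2\le\|y\|^2-\|n\|^2$. For any vector $v$, it follows that

$$\begin{aligned}
\|z'+\alpha v\|^2&\le\|y+\alpha v\|^2-\|n\|^2-2\alpha\langle n,v\rangle\\
&\le\|y+\alpha v\|^2+\alpha^2\|v\|^2\\
&=\|z+\alpha v\|^2-2\alpha\langle z,g\rangle+\alpha^2\|g-v\|^2.
\end{aligned}$$

Take $v=tMc-c$ with $t=\min\{1,1/(2\theta)\}$. Because the weights are tied, $v$ is the same at every step. Since $g-v=M(z-tc)$ and $\alpha^2\kappa^2=2\alpha\theta$,

$$\|z'+\alpha v\|^2-\|z+\alpha v\|^2\le2\alpha\Big[-(1-\theta)\|z\|^2+(1-2\theta t)\langle z,c\rangle+\theta t^2\Big].$$

Write $G=G(\theta)$ and $\beta=\min\{1/2,1-\theta\}$. The bracket is at most $\beta(G^2-\|z\|^2)$. For $\theta\ge1/2$ this is an equality. For $\theta<1/2$, use $\langle z,c\rangle\le(1+\|z\|^2)/2$.

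Next, $\|v\|^2\le t^2\kappa^2-2t+1\le\kappa^2$, by convexity in $t\in[0,1]$. Thus $\alpha\|v\|\le\delta:=2\theta/\kappa$. The numbers $r_j=\|z_j+\alpha v\|$ therefore satisfy $r_0\le\delta$ and

$$r_{j+1}^2\le r_j^2+2\alpha\beta\big(G^2-(r_j-\delta)_+^2\big).$$

The right side is nondecreasing in $r_j\ge0$, since $2\alpha\beta\le4\theta\beta\le1$. It equals $(G+\delta)^2$ at $r_j=G+\delta$. By induction, $r_j\le G+\delta$, and hence $\|z_j\|\le G+2\delta$.

### C.2 Lower bounds

First take $M_*$, the masks (5), and $c=(1,0)$. As $k\to\infty$, the state before the last step tends to $(1,0)$, so the output tends to $(1,-\alpha\omega)$. Proposition 1 gives $\Gamma_\infty\ge\sqrt{1+\alpha^2\omega^2}$. Together with C.1, this also proves the limit statement for $\theta\le1/2$.

Now fix $\theta>1/2$, and choose $\varphi\in(0,\pi/2)$ with $\cos^2\varphi=(1-\theta)/\theta$. In $\mathbb R^4$, put

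$$\nu=\cos\varphi\,e_1+\sin\varphi\,e_2,\qquad \nu_\perp=-\sin\varphi\,e_1+\cos\varphi\,e_2.$$

For large $\kappa$, let $\omega_0=\kappa-\sqrt\kappa-1$, $c=e_1$, and

$$M=I+\omega_0(e_3e_2^T-e_2e_3^T)+\sqrt\kappa\,(e_4\nu_\perp^T-\nu_\perp e_4^T).$$

The symmetric part of $M$ is $I$, and $\|M\|\le1+\omega_0+\sqrt\kappa=\kappa$. So $M$ is admissible.

Fix $\tau>0$. We describe a cycle of three phases and compute its limit as $\kappa\to\infty$. By (2), every masked step is 1-Lipschitz in the state. An $o(1)$ error therefore stays $o(1)$, and we may start each phase at the limiting endpoint of the previous one. The cycle starts at a point $(s_1,s_2,0,0)$.

*Phase 1: mask $\operatorname{diag}(1,1,1,0)$.* Each step maps the first coordinate $s$ to $(1-\alpha)s+\alpha$. It rotates the $(e_2,e_3)$-plane through an angle

$$\psi=\arctan\frac{\alpha\omega_0}{1-\alpha}\sim\alpha\kappa\to0,$$

and scales that plane by

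$$\sqrt{(1-\alpha)^2+\alpha^2\omega_0^2}=1-\alpha\big(1-\theta+o(1)\big).$$

Run for $N_1$ steps, where $N_1$ is the first integer at least $\tau/\alpha$ such that $N_1\psi$ is within $\psi$ of a multiple of $2\pi$. Since $\alpha/\psi\to0$, we have $\alpha N_1\to\tau$. The limiting endpoint is

$$\big(e^{-\tau}s_1+1-e^{-\tau},\ e^{-(1-\theta)\tau}s_2,\ 0,\ 0\big).$$

*Phase 2: mask $\operatorname{diag}(1,1,0,1)$.* Run for $N_2=\lceil\pi/(2\alpha\sqrt\kappa)\rceil$ steps. The input contributes at most $\alpha N_2\to0$. The linear part of each step multiplies $\nu$ by $1-\alpha$. It rotates the $(\nu_\perp,e_4)$-plane through $\arctan(\alpha\sqrt\kappa/(1-\alpha))$ and scales that plane by $\sqrt{(1-\alpha)^2+\alpha^2\kappa}$. Since $\alpha^2\kappa N_2\to0$, the limiting map fixes $\nu$ and sends $\nu_\perp$ to $\pm e_4$.

*Phase 3: one step with mask $\operatorname{diag}(1,1,0,0)$.* Since $\alpha\|M\|\to0$, the limiting map deletes the fourth coordinate.

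In the limit, phases 2 and 3 together project onto the line spanned by $\nu$. A full cycle therefore sends $r\nu$ to $r'\nu$, where

$$r'=\big(e^{-\tau}\cos^2\varphi+e^{-(1-\theta)\tau}\sin^2\varphi\big)r+(1-e^{-\tau})\cos\varphi.$$

This is a contraction with fixed point

$$r_\tau=\frac{(1-e^{-\tau})\cos\varphi}{(1-e^{-\tau})\cos^2\varphi+(1-e^{-(1-\theta)\tau})\sin^2\varphi}.$$

Run a fixed number of cycles from zero and let $\kappa\to\infty$. Then let the number of cycles grow. By Proposition 1, $\liminf_{\kappa\to\infty}\Gamma_\infty\ge r_\tau$. Finally,

$$\lim_{\tau\downarrow0}r_\tau=\frac{\cos\varphi}{1-\theta+\theta\cos^2\varphi}=\frac1{2\sqrt{\theta(1-\theta)}},$$

which matches C.1. □

## D Proof of Theorem 3

Take $M=M_*$ and $\alpha=1/(2\kappa)$. The matrix $T=I-\alpha M$ is invertible. Suppose a step uses the mask $E_i=e_ie_i^T$ in its first call and $I$ in its second. Its linear part, as a function of the state, is $A_i=I-\alpha ME_iT$. Direct multiplication gives

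$$\alpha TM=\begin{pmatrix}a&-d\\ d&a\end{pmatrix},\qquad a=\tfrac14+\alpha-2\alpha^2,\qquad d=\alpha\omega(1-2\alpha).$$

Put $\gamma=(1-a)^8$ and $s=d(1-\gamma)/a$. Since $TA_iT^{-1}=I-\alpha TME_i$,

$$TA_1^8T^{-1}=\begin{pmatrix}\gamma&0\\-s&1\end{pmatrix},\qquad TA_2^8T^{-1}=\begin{pmatrix}1&s\\0&\gamma\end{pmatrix}.$$

The sixteen-step cycle $B=A_2^8A_1^8$ thus has trace $2\gamma-s^2$ and determinant $\gamma^2$.

For $\kappa\ge20$, we have $0.25\le a\le0.275$ and $d\ge0.47$. Hence $0<\gamma\le0.101$ and $s\ge1.53$. The characteristic polynomial of $B$ takes the value $(2+\gamma)^2-2s^2<0$ at $-2$, so $B$ has a real eigenvalue below $-2$.

Let $\ell=\lfloor(k-1)/16\rfloor$ and $j=k-16\ell\ge1$. We compare two mask sequences. The sequence $D$ uses zero masks for the first $j$ steps, which gives $z_j=0$. The sequence $D'$ differs only in using $I$ for the second call of step $j$, which gives $z_j=\alpha c$. Both then run $\ell$ cycles. The later input terms cancel in the difference, so

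$$\Phi(M,D')-\Phi(M,D)=\alpha B^\ell.$$

One of the two maps therefore has norm at least $\alpha2^\ell/2=2^\ell/(4\kappa)$. Proposition 1, with $n=2$ and $N=2k$, applied to strictly admissible matrices tending to $M_*$, gives both claims. □
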